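# Classification with Label Distributions from Few Votes over Arbitrarily Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Label Distribution Learning (LDL) fits the description degrees of all labels, whereas a classifier is judged on the one label that it ranks first. We determine how well an efficient algorithm can classify when each training distribution is a histogram of $k$ votes. We assume only that some maximum entropy model puts the labels in the right order. The degrees and the instance distribution are otherwise arbitrary, and the label space may be exponentially large.

Our algorithm returns a single maximum entropy model whose error probability exceeds the Bayes error by at most $7/k^2$. For every $\rho$ at once, this model predicts a label whose degree is at least $\rho$ below the largest with probability at most $40/(1+T_k(1+2\rho))$, where $T_k$ is the Chebyshev polynomial. The number of labels does not appear in these bounds. Given a decoder for the $2k^2$ best labels, it does not appear in the running time either, which is $k^{O(k)}$ times a polynomial in the size of the features.

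Assuming subexponential hardness of continuous LWE, both bounds are optimal up to absolute constant factors for every number of labels. Under the same assumption, the guarantee fails if the model is only required to get the top label right, even when exact label distributions are given.

## 1 Introduction

Many instances are described by several labels to different degrees. Label Distribution Learning [Geng, 2016] represents this ambiguity by numbers $d_x^y\ge0$ with $\sum_y d_x^y=1$. In applications such as emotion recognition and rating prediction, the degrees are collected from annotators, so the learner receives a histogram of finitely many votes.

The trained model is often used only to predict its top label. Wang and Geng [2019] pointed out that fitting the degrees and finding the top label are different objectives. Their method LDL4C trains a maximum entropy model with a re-weighted absolute loss and a margin term. It balances *generalization*, the excess error probability, against *discrimination*, the agreement with the Bayes prediction.

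Three questions remain. First, their bounds grow quadratically with the number of labels, and it is unclear whether a large label space is really an obstacle. Second, the bounds contain training losses that are minimized by a non-convex program, so they do not say what an efficient algorithm can guarantee. Third, it is unclear whether the two criteria have to be balanced at all.

We study the regime in which the model can order the labels correctly, although its numerical degrees may be entirely wrong. This is where fitting and classifying come apart. Our method, Order Learning for Classification (OL4C), compares each label with the leading labels ranked above it and weights the comparison by a Chebyshev polynomial. The weighted sum either certifies the current model or yields a hyperplane that separates it from every correct model.

Our contributions are the following.

1) We prove that OL4C returns a maximum entropy model with excess error at most $7/k^2$, over any label space that has an efficient decoder. It runs in polynomial time for each fixed $k$. For comparison, the plurality of $k$ annotators who see the test instance can have excess error of order $k^{-1/2}$.

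2) We prove that the same model has a discrimination guarantee at every margin. Under a lattice assumption, no polynomial-time learner improves either guarantee by more than an absolute constant, even if it targets that guarantee alone. Thus many labels cost only a constant factor, and the two criteria need not be traded.

3) Under the same assumption, we prove that the labels below the top are needed. The guarantee is lost if they are removed from either the supervision or the modeling assumption.

Section 2 discusses earlier work. Section 3 develops the method, Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2 Related Work

After Wang and Geng [2019], the mismatch between LDL and classification was studied by treating the highest label separately [Wang and Geng, 2021] and by further re-weighting schemes [Wang *et al.*, 2022]. Cheng *et al.* [2022] compare separate and aggregated labels asymptotically. Cheng and Duchi [2025] show that aggregation can restore consistency as the number of votes tends to infinity. Awasthi *et al.* [2017] learn efficiently from a crowd by requesting votes adaptively. Here the number of votes is fixed and does not grow with the dimension or the label space.

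Efficient classification with instance-dependent noise has mostly been studied with two labels and one vote. If the noise rate is at most $\eta<1/2$, halfspaces can be learned to error $\eta+\epsilon$ [Diakonikolas *et al.*, 2019], and the output can itself be a halfspace [Chen *et al.*, 2020]. Doing much better is hard [Nasser and Tiegel, 2022; Diakonikolas *et al.*, 2022]. With three labels, even random classification noise has superpolynomial statistical query complexity [Diakonikolas *et al.*, 2025]. Recent robust multiclass algorithms assume, for example, Gaussian instances [Diakonikolas *et al.*, 2026]. We know of no earlier distribution-free guarantee of our kind for general label spaces.

Several of our tools are borrowed. Cutting planes for noisy halfspaces go back to Cohen [1997], and we follow Chen *et al.* [2020] in dividing each vector by its current margin. Our removal of outliers adapts Blum *et al.* [1998] and Dunagan and Vempala [2004] to weights that can only be estimated. Polynomial estimators and Chebyshev moment matching are standard in property estimation [Tian *et al.*, 2017; Wu and Yang, 2019]. The geometry of our hard instances follows Diakonikolas *et al.* [2022], Klivans and Sherstov [2009] and Tiegel [2024]. The main new ingredient is Lemma 2, which controls an arbitrarily long ranking through $O(k^4)$ observed comparisons per example, at the cost of an absolute constant.

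## 3 The Proposed Method

### 3.1 Preliminary

Let the instance $x$ be drawn from an arbitrary distribution, and let $\mathcal Y$ be a set of $m\ge2$ labels. A training example consists of $x$ and the histogram of $k$ independent votes from $d_x$. Shuffling the histogram gives independent votes $V_1,\dots,V_k$.

The features are vectors $\psi(x,y)\in\mathbb Z^D$ with $\|\psi(x,y)\|_\infty\le2^b$. The maximum entropy model with parameter $w$ is
$$h_x^y\propto\exp\big(w\cdot\psi(x,y)\big),$$
and it predicts a label of highest score $w\cdot\psi(x,y)$. Learners and classifiers see $x$ only through its features, which need not determine $d_x$.

A *decoder* takes $x$, $w$ and $K$ and returns the $\min(K,m)$ labels of highest score in order, breaking ties by a fixed rule. We count a decoder call or a feature evaluation as one step. The model of Wang and Geng [2019] has $\psi(x,y)=e_y\otimes x$, and its decoder is sorting. Exponentially large label spaces, such as label sequences with chain features or matchings, also have polynomial-time decoders [Lawler, 1972].

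The *regret* of a classifier $\hat y$ at $x$ is
$$\Delta(x)=\max_y d_x^y-d_x^{\hat y(x)}\in[0,1].$$
Its mean $\mathbb E\Delta$ is the error probability of $\hat y$ minus that of the Bayes classifier.

### 3.2 Classification via Label Order

**Definition 1.** A problem is *order-consistent* if there is $w^*\in\mathbb R^D$ such that, for all $x,y,y'$,
$$d_x^y>d_x^{y'}\ \Longrightarrow\ w^*\cdot\psi(x,y)>w^*\cdot\psi(x,y').$$

Equivalently, $d_x^y$ is a nondecreasing function of the score, and this function may change arbitrarily with $x$. This allows any instance-dependent temperature, smoothing or truncation of a maximum entropy model. Ties are allowed, and no margin is assumed.

Let $\mathcal A$ be the set of all differences $\psi(x,y)-\psi(x,y')$ with $d_x^y>d_x^{y'}$, and put
$$\mathcal W=\{u:\ \|u\|\le1,\ u\cdot a\ge0\text{ for all }a\in\mathcal A\}.$$

**Lemma 1.** *For an order-consistent problem, $\mathcal W$ contains a ball of radius $2^{-\mathrm{poly}(D,b)}$.*

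*Proof.* The set $\mathcal A$ is finite, so a multiple of $w^*$ solves the system $u\cdot a\ge1$, $a\in\mathcal A$. Cramer's rule, applied to a minimal face, gives a solution with entries at most $D!\,2^{(b+1)D}$ in absolute value. All points within distance $2^{-b-1}/\sqrt D$ of this solution satisfy $u\cdot a\ge0$. Shrinking this ball towards the origin proves the claim. □

### 3.3 Re-weighting with Chebyshev Polynomials

Let $T_k$ be the Chebyshev polynomial of the first kind, and define
$$F_k(s)=\frac{1+T_k(1+2s)}2,\qquad\text{so that}\qquad F_k(\sinh^2\tau)=\cosh^2(k\tau).\tag{1}$$
We use four elementary facts.

- **(F1)** $F_k(0)=1$, and $0\le F_k\le1$ on $[-1,0]$.
- **(F2)** All roots of $F_k$ lie in $[-1,0)$, so its coefficients are nonnegative. Their sum is $F_k(1)\le6^k$. In particular, $F_k$ is increasing and convex on $[0,\infty)$.
- **(F3)** For $k\ge2$, even $\sqrt{F_k}$ is convex on $[0,\infty)$. Its derivative is $k\sinh(k\tau)/\sinh(2\tau)$, which is nondecreasing in $\tau$.
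- **(F4)** $F_k(1/k^2)\le\cosh^2 1<2.4$. Also $F_k\le6F_{k-1}$ on $[0,1]$, since there $e^{2\tau}\le(1+\sqrt2)^2<6$.

By (F1) and (F2), the polynomial
$$r_k(t)=\frac{1-F_k(-t)}t$$
has degree $k-1$ and is nonnegative on $(-\infty,1]$.

For the rest of Section 3, let $k\ge3$ and $K=2k^2$. Given $w$ and $x$, list the labels as $y_1,\dots,y_m$ in the decoder's order, and write $p_j=d_x^{y_j}$. For $j\ge2$, compare label $j$ with the leading labels above it:
$$G_j=\sum_{i\le\min(j-1,K)}(p_i-p_j)\in[-K,1].$$
The upper bound is $1$ however many terms there are, because the degrees sum to one. Define
$$(\alpha_j,k_j)=\begin{cases}\big(\tfrac1{j(j-1)},\,k\big)&j\le K,\\ (p_j,\,k-1)&j>K,\end{cases}\qquad \lambda_j=\alpha_j\Big(r_{k_j}(G_j)+\frac1{12}\Big),$$
and
$$\Phi=\sum_{j\ge2}\lambda_jG_j.\tag{2}$$
Note that $\sum_j\alpha_j\le2$ and $\lambda_j\ge\alpha_j/12$. A correct ranking has $\Phi\ge0$. Conversely, $\Phi$ controls the regret of the first label.

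**Lemma 2.** *For every ranking and every label distribution, $\Delta=\max_jp_j-p_1$ satisfies*
$$F_k(\Delta)\le19-6\Phi.$$

*Proof.* Put $s_j=\max(-G_j,0)$ and $Z=\sum_{j\ge2}\alpha_j(F_{k_j}(s_j)-1)$. Every term of $Z$ is nonnegative. If $G_j\ge0$, then $\lambda_jG_j\le\frac{13}{12}\alpha_j$ by (F1). If $G_j<0$, then $\lambda_jG_j\le-\alpha_j(F_{k_j}(s_j)-1)$. Hence $\Phi\le\frac{13}6-Z$, and it suffices to show
$$F_k(\Delta)\le6(1+Z).\tag{3}$$
By (F4), we may assume $\Delta>1/k^2$. Let $j\ge2$ be the position of a label of largest degree.

Suppose first that $j\le K$. Let $\bar p_i$ be the mean of $p_1,\dots,p_i$. For $2\le i\le j$ we have $\bar p_i-\bar p_{i-1}=-\alpha_iG_i$, and also $p_j-\bar p_j=-G_j/j$. Summing these identities gives
$$\Delta=-\sum_{i=2}^j\alpha_iG_i-\frac{G_j}j\le\sum_{i=2}^j\alpha_is_i+\frac{s_j}j.$$
The coefficients on the right sum to one. By (F3), the Cauchy–Schwarz inequality and $1/j^2\le\alpha_j$,
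$$\sqrt{F_k(\Delta)}\le\sum_{i=2}^j\alpha_i\sqrt{F_k(s_i)}+\frac{\sqrt{F_k(s_j)}}j\le2\Big(\sum_{i=2}^j\alpha_iF_k(s_i)\Big)^{1/2}\le2\sqrt{1+Z}.$$

Suppose now that $j>K$. Since $p_j\ge\Delta>1/k^2$, we have $s_j\ge2k^2p_j-1\ge k^2\Delta$. The function $F_{k-1}-1$ is increasing and convex, and it vanishes at zero. Therefore
$$Z\ge p_j\big(F_{k-1}(s_j)-1\big)\ge p_jk^2\big(F_{k-1}(\Delta)-1\big)\ge F_{k-1}(\Delta)-1.$$
Now (F4) gives (3). □

The goal is therefore to find $w$ with $\mathbb E\Phi\ge-1/6$.

### 3.4 Estimation from Votes

From now on the problem is order-consistent. Call $w$ *generic* if $w\cdot a\ne0$ for every nonzero integer vector $a$ with $\|a\|_\infty\le2^{b+1}$. Fix a generic rational $w$.

For $i<j$ with $i\le K$, put $a_{ij}=\psi(x,y_i)-\psi(x,y_j)$. If $a_{ij}=0$, then $p_i=p_j$, and we omit this pair. For the remaining pairs $w\cdot a_{ij}>0$, and we set
$$v_{ij}=\frac{a_{ij}}{w\cdot a_{ij}},\qquad\text{so that}\quad w\cdot v_{ij}=1.$$
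For a scalar-, vector- or matrix-valued function $f$, define
$$\nu[f]=\mathbb E\sum_{i,j}\lambda_j(p_i-p_j)f(v_{ij}),\qquad \omega[f]=\mathbb E\sum_{i,j}\alpha_j(p_i-p_j)^2f(v_{ij}).$$
The signed measure $\nu$ supplies the cutting plane. The positive measure $\omega$ identifies the directions in which it can be estimated reliably. Put $H=K^2(6K)^k=k^{O(k)}$.

**Lemma 3.** *For every set $S\subseteq\mathbb R^D$, the following hold.*

(a) *$\nu[1]=\mathbb E\Phi$ and $|\nu[\mathbf 1_S]|\le H\sqrt{\omega[\mathbf 1_S]}$.*

(b) *For every $u\in\mathcal W$, $\ u\cdot\nu[v\mathbf 1_S]\ge\frac1{12}\,\omega[\,|u\cdot v|\mathbf 1_S]$.*

(c) *One example and one decoder call give unbiased estimates of $\nu[f]$ and $\omega[f]$. Each is a linear combination of at most $K^2$ values $f(v_{ij})$, with coefficients whose absolute values sum to at most $H$.*

*Proof.* The identity in (a) is (2). By (F2), the absolute coefficients of $r_{k_j}+1/12$ sum to at most $6^k$, so $\lambda_j\le(6K)^k\alpha_j$. Since $\sum_{i,j}\alpha_j\le2K$, the inequality in (a) follows from Cauchy–Schwarz.

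For (b), the definition of $\mathcal W$ gives $(p_i-p_j)\,u\cdot v_{ij}\ge0$. Now use $\lambda_j\ge\alpha_j/12$ and $|p_i-p_j|\ge(p_i-p_j)^2$.

For (c), expand $\lambda_j(p_i-p_j)$ and $\alpha_j(p_i-p_j)^2$ into products of the linear forms $p_j$, $p_i-p_j$ and $G_j$. Each product has at most $k$ factors. A form $\sum_yc(y)d_x^y$ is the mean of $c(V)$ for a vote $V$, and here $|c(y)|\le K$. Use a different vote for each factor. This gives an unbiased estimate of each weight, of absolute value at most $(6K)^k$.

When $j>K$, use $V_1$ for the factor $\alpha_j=p_j$. The estimate then vanishes unless $y_j=V_1$, and it does not depend on the exact position of that label. Thus only the decoded labels and $V_1$ occur, in at most $K^2$ pairs. □

### 3.5 Optimization

If $\mathbb E\Phi<0$, the vector $\nu[v]$ has negative inner product with $w$ and nonnegative inner product with all of $\mathcal W$. It cannot be estimated directly, because the vectors $v_{ij}$ may be exponentially long. We first remove outliers with respect to $\omega$.

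Let $R\ge1$ be an integer bound on $\|v_{ij}\|$. We can take $\log R$ polynomial in $b$ and the encoding length of $w$. Let $T$ be the least positive integer with $2^T>(R^2(1+5T))^D$, so that $T=O(D\log(2DR))$. Put
$$L=5T(24H)^2,\qquad\zeta=\frac1{48L\sqrt T}.$$
The following procedure tests $w$. Each estimate is an average of the estimates in Lemma 3(c) over fresh examples.

1. Set $M=R^{-2}I$ and $S=\{v:\|v\|\le R\}$.
2. Compute an estimate $\hat\Sigma$ of $\Sigma=\omega[vv^\top\mathbf 1_S]$. If $L\hat\Sigma+I\succeq M^{-1}$, go to step 4.
3. By Gaussian elimination, find a rational $u$ with $Lu^\top\hat\Sigma u+\|u\|^2<u^\top M^{-1}u$. Scale it so that $u^\top M^{-1}u\in[2,3]$. Round it to a fixed dyadic grid, with Euclidean error at most $1/(10R\sqrt{LH+1})$. Replace $M$ by $M+uu^\top$ and $S$ by $S\cap\{v:|u\cdot v|\le1\}$. Abort if this is the $T$-th update, and otherwise return to step 2.
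4. Compute an estimate $\hat c$ of $c=\nu[v\mathbf 1_S]$. Accept $w$ if $w\cdot\hat c\ge-1/12$. Otherwise return $\hat c$.

**Lemma 4.** *The test can be run in time polynomial in $H$, $D$, $b$, $\log(1/\delta)$ and the encoding length of $w$ so that, with probability at least $1-\delta$, one of the following occurs:*

- *it accepts, and $\mathbb E\Phi\ge-1/6$;*
- *it returns $\hat c$ with $u\cdot\hat c>w\cdot\hat c$ for every $u\in\mathcal W$.*

*Proof.* After $t<T$ updates, every $v\in S$ satisfies $v^\top Mv\le1+t\le T$. By Lemma 3(c), a single example therefore contributes a term of norm at most $HT$ to $M^{1/2}\hat\Sigma M^{1/2}$, to $M^{1/2}\hat c$ and to $w\cdot\hat c$. By Hoeffding's inequality and a union bound, polynomially many examples ensure, with probability $1-\delta$, that all estimates satisfy
$$\|M^{1/2}(\hat\Sigma-\Sigma)M^{1/2}\|\le\frac1{2L},\qquad\|M^{1/2}(\hat c-c)\|\le\zeta,\qquad|w\cdot(\hat c-c)|\le\frac1{24}.\tag{4}$$
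Assume that (4) holds.

Before rounding, the vector in step 3 satisfies $Lu^\top\Sigma u+\|u\|^2\le9/2$. Both $L\Sigma+I$ and $M^{-1}$ have norm at most $R^2(LH+1)$. Rounding therefore changes the square roots of the two quadratic forms by at most $1/10$. After rounding,
$$u^\top M^{-1}u\ge1,\qquad Lu^\top\Sigma u+\|u\|^2\le5.\tag{5}$$
Each update thus at least doubles $\det M$ and increases $\|M\|$ by at most $5$. After $t$ updates we have $2^tR^{-2D}\le(1+5t)^D$, so the test does not abort. The rounding keeps all numbers of polynomial length.

By (5) and Markov's inequality, each update removes $\omega$-mass at most $5/L$. Lemma 3(a) gives $|\nu[\mathbf 1_{S^c}]|\le H\sqrt{5T/L}=1/24$. Also $w\cdot c=\nu[\mathbf 1_S]$. Acceptance therefore implies
$$\mathbb E\Phi\ge-\frac1{12}-\frac1{24}-\frac1{24}=-\frac16.$$

Suppose instead that $\hat c$ is returned. The stopping rule and (4) give $L\Sigma+I\succeq\frac12M^{-1}$. Take $u\in\mathcal W$ and put $\sigma=\|M^{-1/2}u\|$. Then $|u\cdot(\hat c-c)|\le\zeta\sigma$, and $|u\cdot v|\le\sqrt T\sigma$ on $S$.

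If $\sigma<2$, then Lemma 3(b) gives $u\cdot\hat c\ge-2\zeta>-1/12$. If $\sigma\ge2$, then $Lu^\top\Sigma u\ge\sigma^2/2-1\ge\sigma^2/4$, and Lemma 3(b) gives
$$u\cdot c\ge\frac{u^\top\Sigma u}{12\sqrt T\sigma}\ge\zeta\sigma,$$
so $u\cdot\hat c\ge0$. In both cases $u\cdot\hat c>-1/12>w\cdot\hat c$. □

OL4C runs the ellipsoid method with this test as its separation oracle and returns the first accepted parameter.

## 4 Theoretical Results

Both guarantees follow from one bound on the regret.

**Theorem 1.** *For every order-consistent problem and every $k\ge1$, OL4C runs in time $k^{O(k)}\mathrm{poly}(D,b,\log(1/\delta))$. With probability at least $1-\delta$, it returns a maximum entropy model whose regret satisfies*
$$\mathbb E\,F_k(\Delta)\le20.\tag{6}$$

*Proof.* For $k\le2$, any model will do, since $F_k(1)\le9$. Let $k\ge3$.

We use the central-cut ellipsoid method [Grötschel *et al.*, 1988, Theorem 3.2.1] in the following form. Let $\mathcal W$ be a closed convex subset of the unit ball of volume at least $2^{-B}$. The method runs in oracle-polynomial time and proposes rational points $w_0$ and tolerances $\varepsilon>0$ of length $\mathrm{poly}(D,B)$. A proposal is refuted by a rational $c$ with $\|c\|_\infty=1$ and $c\cdot u\ge c\cdot w_0-\varepsilon$ for all $u\in\mathcal W$. At most $\mathrm{poly}(D,B)$ successive proposals can be refuted. By Lemma 1, we may take $B=\mathrm{poly}(D,b)$.

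Given a proposal with common denominator $Q$, put $\vartheta=2^{-b-3}$ and test
$$w=w_0+\min(\varepsilon/2,\vartheta/Q)\,(1,\vartheta,\dots,\vartheta^{D-1}).$$
For a nonzero integer vector $a$ with $\|a\|_\infty\le2^{b+1}$, the number $(w-w_0)\cdot a$ is nonzero and has absolute value at most $1/(2Q)$. Hence $w$ is generic. Moreover $\|w-w_0\|_1\le\varepsilon$, so a separating vector from Lemma 4 refutes the proposal after normalization.

Divide $\delta$ equally among the polynomially many tests. If all of them succeed, some $w$ is accepted, and it has $\mathbb E\Phi\ge-1/6$. Lemma 2 then gives (6). □

The number of labels affects the cost only through the feature dimension and the decoder.

### 4.1 Generalization

**Theorem 2.** *A model satisfying (6) has $\mathbb E\Delta\le7/k^2$.*

*Proof.* Write $\mathbb E\Delta=\sinh^2\tau$. Jensen's inequality and (1) give $\cosh^2(k\tau)\le20$, so $k\tau\le2.18$. Since $\operatorname{arcsinh}t\ge0.88t$ on $[0,1]$, we obtain $\mathbb E\Delta\le(2.18/0.88)^2/k^2<7/k^2$. □

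Thus $\lceil\sqrt{7/\epsilon}\,\rceil$ votes per instance suffice for excess error $\epsilon$, in every dimension and over every label space.

### 4.2 Discrimination

Let $y^*(x)$ be a Bayes prediction, and let $\mathrm{mar}(x)$ be the difference between the two largest description degrees.

**Theorem 3.** *A model satisfying (6) has, simultaneously for all $\rho\in(0,1]$,*
$$\mathbb P(\Delta\ge\rho)\le\frac{20}{F_k(\rho)}\le80e^{-1.76k\sqrt\rho},\qquad \mathbb P(\hat y\ne y^*)\le\mathbb P(\mathrm{mar}<\rho)+\frac{20}{F_k(\rho)}.$$

*Proof.* The first bound is Markov's inequality, followed by $\cosh^2(k\tau)\ge e^{2k\tau}/4$ with $\tau\ge0.88\sqrt\rho$. For the second, $\hat y\ne y^*$ implies $\Delta\ge\mathrm{mar}$. □

### 4.3 Optimality

The lower bounds are necessarily computational. There are only $2^{\mathrm{poly}(D,b)}$ distinct linear classifiers on our features. Exhaustive empirical risk minimization therefore reaches any excess error $\epsilon$ from $\mathrm{poly}(D,b,1/\epsilon)$ single votes.

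We use continuous LWE (CLWE). A *planted* sample with secret unit vector $\mathbf s\in\mathbb R^n$ is a pair $(\mathbf g,\theta)$ with
$$\theta=2\sqrt n\,\mathbf s\cdot\mathbf g+e\pmod 1.$$
Here $\mathbf g$ has density $\exp(-\pi\|\mathbf g\|^2)$, and the independent noise $e$ has density $n\exp(-\pi n^2e^2)$. In a *null* sample, $\theta$ is uniform and independent of $\mathbf g$.

**Assumption 1.** *No algorithm running in time $2^{n^{2/3}}$ distinguishes planted samples, with a uniformly random secret, from null samples with advantage $1/2$ for all large $n$.*

Bruna *et al.* [2021] give a quantum reduction to CLWE from approximating worst-case lattice problems within polynomial factors. The best known algorithms for those problems take exponential time. Subexponential hardness of CLWE is used in the same way by Tiegel [2023]. As usual, real numbers are represented with polynomially many bits.

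Below, a learner may output any classifier that can be evaluated within its time bound. It *guarantees* a property if it achieves the property with probability at least $2/3$ on every problem under consideration.

**Theorem 4.** *Suppose Assumption 1 holds, and fix $m\ge2$, $k\ge1$ and a rational $\rho\in(0,1]$. On order-consistent problems, no learner running in time $\mathrm{poly}(D,b)$ guarantees any of the following:*

(a) *$\mathbb P(\Delta\ge\rho)\le1/(4800F_k(\rho))$;*

(b) *$\mathbb E\Delta\le1/(12000k^2)$;*

(c) *$\mathbb E\Delta\le1/9600$, if it receives only the top label of each histogram, with ties broken uniformly.*

The proof uses two samplers constructed in Appendix A.

**Lemma 5.** *For large $n$ there are samplers A and B that take CLWE samples and output a vector $\phi\in\mathbb Z^D$. Their expected time, $D$ and the bit length of $\phi$ are all $2^{O(\sqrt n\log n)}$. On null samples, their output laws coincide. On planted samples, their output laws are within total variation $2^{-\Omega(n)}$ of laws $P_A,P_B$ such that, for some $w^*$:*

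(i) *$w^*\cdot\phi>0$ almost surely under $P_A$, and $w^*\cdot\phi\ne0$ almost surely under $P_B$;*

(ii) *$P_B(\phi)\le100P_A(\phi)$ whenever $w^*\cdot\phi>0$;*

(iii) *$P_B(w^*\cdot\phi<0)\ge1/3$.*

*Proof of Theorem 4.* It suffices to use two labels, $+$ and $-$. Further labels can be given degree zero and, through one extra coordinate, the lowest score. Predicting such a label is never better than predicting $+$.

A *bias* $t$ denotes the label distribution $(\frac{1+t}2,\frac{1-t}2)$. Let $\mathsf V_t$ be the law of $k$ votes with bias $t$, and let $\mathsf V_\mu$ be its average over $t\sim\mu$. Put $F=F_k(\rho)$.

We first hide a negative bias among nonnegative ones. Take the nodes $t_l=\sin^2(l\pi/2k)$, $0\le l\le k$. Let $\ell_l$ be the value at $-\rho$ of the $l$-th Lagrange basis polynomial. Its sign is $(-1)^l$, so every polynomial $q$ of degree at most $k$ satisfies
$$q(-\rho)+\sum_{l\text{ odd}}|\ell_l|\,q(t_l)=\sum_{l\text{ even}}|\ell_l|\,q(t_l).$$
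The polynomial $F_k(-t)$ equals $1$ at the even nodes and $0$ at the odd nodes. Hence the even weights sum to $F$. Taking $q=1$ shows that the odd weights sum to $F-1$. The probability of any vote sequence is a polynomial of degree $k$ in the bias. There are therefore probability measures $\mu,\mu'$ on $[0,1]$ with
$$\mathsf V_{-\rho}+(F-1)\mathsf V_\mu=F\,\mathsf V_{\mu'}.\tag{7}$$

Generate training examples as follows, with $\beta=1/(400F)$. With probability $\beta$, draw $\phi$ from B and the votes from $\mathsf V_{-\rho}$. Otherwise, draw $\phi$ from A and the votes from $\frac12\mathsf V_1+\frac12\mathsf V_\mu$. The features of $+$ and $-$ are $\phi$ and $0$.

Consider planted samples. We use only $2^{O(\sqrt n\log n)}$ examples, so we may replace the output laws by $P_A,P_B$ at a total cost of $o(1)$. If $w^*\cdot\phi<0$, the votes have law $\mathsf V_{-\rho}$ by (i). If $w^*\cdot\phi>0$, let $\gamma$ be the conditional probability that B was used. By (ii), $\gamma/(1-\gamma)\le100\beta/(1-\beta)\le1/(2F)$. By (7), the conditional law of the votes equals
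$$\frac{1-\gamma}2\,\mathsf V_1+\Big(\frac{1-\gamma}2-\gamma(F-1)\Big)\mathsf V_\mu+\gamma F\,\mathsf V_{\mu'}.\tag{8}$$
All three coefficients are nonnegative, and all the biases lie in $[0,1]$.

The examples therefore have the law of an order-consistent problem. Its bias is $-\rho$ when $w^*\cdot\phi<0$, and is drawn according to (8) otherwise. In this problem,
$$\mathbb P(\Delta\ge\rho)\ge\frac{1-\beta}2P_A(\hat y=-)+\beta P_B(w^*\cdot\phi<0,\ \hat y=+).$$
If (a) holds, the left side is at most $\beta/12$. Then $P_A(\hat y=-)<1/100$, while (iii) gives $P_B(\hat y=-)\ge1/4$.

On null samples these two probabilities are equal for every classifier. Run the learner for its time bound and estimate both probabilities from $n$ fresh draws. This distinguishes the two cases with advantage $2/3-o(1)$ in time $2^{O(\sqrt n\log n)}$, which proves (a).

For (b), take $\rho=1/k^2$. Markov's inequality and (F4) show that guarantee (b) implies guarantee (a).

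For (c), use the construction with one vote and $\rho=1$, where $F=2$. All its biases lie in $\{-1,0,1\}$. For these biases, the top label of any number of votes has the law of a single vote. So (c) also reduces to (a). □

### 4.4 Necessity of the Label Order

Only the top label is predicted, so one might hope to assume only that the model gets this label right. Call a problem *top-consistent* if, for some $w^*$ and every $x$, the label of highest score is unique and has maximal description degree.

On order-consistent problems with $D,b\le\mathrm{poly}(m)$, Theorems 1 and 2 give excess error $1/(4m)$ from $O(\sqrt m)$ votes per instance, in time $2^{O(\sqrt m\log m)}$. Top consistency is not enough for this.

**Theorem 5.** *Under Assumption 1, no learner running in time $2^{m^{0.6}}$ guarantees $\mathbb E\Delta\le1/(4m)$ on top-consistent problems with $D=O(m^3)$ and $b=O(\log m)$. This holds even if the learner receives exact label distributions.*

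*Proof.* We use the slab construction for intersections of halfspaces [Klivans and Sherstov, 2009; Tiegel, 2024]. The labels are $\star$ and the integers $-n,\dots,n$, so $m=2n+2$.

Given a CLWE sample, assign the uniform distribution on the integer labels if $\mathrm{dist}(\theta,\mathbb Z)\le1/10$. Assign the point mass on $\star$ if $\mathrm{dist}(\theta,\mathbb Z)\ge2/5$. Discard the sample otherwise. Give each label its own copy of the monomials of degree at most two in $\lfloor n^2\mathbf g\rfloor$.

On planted samples, put $z=2\sqrt n\,\mathbf s\cdot\mathbf g$. We may condition on $|z|\le n$, $|e|\le1/20$ and $\|\mathbf g\|\le n$, since these fail with probability $2^{-\Omega(n)}$. The value $\tilde z$ computed from the rounded vector is within $1/20$ of $z$ for large $n$.

Give the integer label $j$ the score $-(\tilde z-j)^2$, and give $\star$ the score $-1/16$. These scores are linear in the features. Examples of the first kind have $\mathrm{dist}(\tilde z,\mathbb Z)\le1/5$, so an integer label wins. Examples of the second kind have $\mathrm{dist}(\tilde z,\mathbb Z)\ge3/10$, so $\star$ wins. The problem is thus top-consistent.

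Predicting a label of the wrong kind has regret at least $1/m$. A classifier with $\mathbb E\Delta\le1/(4m)$ therefore predicts the kind with error at most $1/4$. On null samples, the kind is a fair coin independent of the features. Testing on fresh examples contradicts Assumption 1. □

## 5 Conclusions

We have determined, up to absolute constants, the generalization and the discrimination that an efficient learner can guarantee from label distributions built of $k$ votes, provided that a maximum entropy model orders the labels correctly. The optimal excess error is of order $1/k^2$, and the optimal probability of regret at least $\rho$ is of order $1/T_k(1+2\rho)$. One maximum entropy model attains all these bounds together, however large the label space is. The lower bounds also give a computational reason to model the labels that will never be predicted.

The upper bounds are unconditional, while the lower bounds depend on Assumption 1. Our analysis needs exact order consistency, and the factor $k^{O(k)}$ makes the algorithm impractical as it stands. We report no experiments. The best accuracy attainable in time polynomial in $k$ remains open.

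## A Proof for Lemma 5

The construction follows the idea of Diakonikolas *et al.* [2022]: sampler A produces parallel slabs that widen until they cover the tails. We give a direct proof of the one-sided properties that we need.

*Proof.* Put
$$N=2\lceil20\sqrt n\rceil,\qquad\eta=\frac1{100N},\qquad R_0=\sqrt{\frac{n-1}{2\pi}}.$$
For a CLWE sample, let $\xi=\mathbf g/\|\mathbf g\|$ and $\kappa=R_0/\|\mathbf g\|$. These are independent, and $\xi$ is uniform on the sphere. The density of $\|\mathbf g\|$ is proportional to $r^{n-1}e^{-\pi r^2}$, with mode $R_0$. Hence, on $[1-1/N,1+1/N]$, the density of $\kappa$ is of order $\sqrt n$ and varies by a factor less than two.

Each sampler draws CLWE samples until its conditions hold:

- **A:** $|\kappa-1|\le1/N$ and $\mathrm{dist}(\theta,\mathbb Z+\frac12)\le2\eta$.
- **B:** $|1/\kappa-1|\le\eta/n$ and $\mathrm{dist}(N\theta,\mathbb Z)\le1/4$.

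It then outputs the vector $\phi$ of all monomials of degree at most $2N$ in $\lfloor n^3\xi\rfloor$. This vector has the claimed size. On null samples, each draw is accepted with probability $n^{-O(1)}$, and the accepted $\xi$ is uniform for both samplers.

**Densities.** On planted samples, $\theta=z/\kappa+e\pmod1$, where $z=2\sqrt nR_0\,\mathbf s\cdot\xi$. Condition the noise on $|e|\le\eta$, which fails with probability $2^{-\Omega(n)}$. We have $|z|\le n$ and $\mathbb Ez^2\le n$.

The density of $z$ is unimodal with maximum $O(n^{-1/2})$. Comparing its Riemann sums with its integral shows that, given any $\kappa\in[1/2,2]$, the density of $\theta$ is uniformly $1+o(1)$. Thus acceptance again has probability $n^{-O(1)}$, and the conditioning changes each output law by $2^{-\Omega(n)}$.

Relative to the uniform law, the accepted $\xi$ has density $f_B\le3$ under B. Under A it has density
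$$f_A=\frac{a(z)}{4\eta(1+o(1))},$$
where $a(z)$ is the acceptance probability given $z$ and $|\kappa-1|\le1/N$.

**Supports.** For $h\in\mathbb Z+\frac12$, let $I_h=\{h\kappa:|\kappa-1|\le1/N\}$, and let $I=\bigcup_hI_h$. A point accepted by A has $|z/\kappa-h|\le3\eta$ for some $h$. Hence $\mathrm{dist}(z,I)\le4\eta$.

Since $N$ is even, all endpoints of the intervals $I_h$ lie in $(\mathbb Z+\frac12)/N$. A point accepted by B has $\mathrm{dist}(z,\mathbb Z/N)\le27\eta$, so it is at least $23\eta$ away from every endpoint. It therefore lies either in $I$ or at distance at least $23\eta$ from $I$.

**Property (i).** For $h\ge(N-1)/2$, the intervals $I_h$ and $I_{h+1}$ meet, and the same holds symmetrically on the negative side. So $J=\{z:\mathrm{dist}(z,I)>10\eta\}$ is a union of at most $N$ bounded open intervals with disjoint closures. Some polynomial $q$ of degree at most $2N$ is negative on $J$ and positive outside its closure.

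Let $\tilde z$ be the value of $z$ computed from the rounded vector. Then $|\tilde z-z|\le n^{-3/2}\le\eta$. On both supports, therefore, $q(\tilde z)$ is negative if $z\in J$ and positive otherwise. Since $q(\tilde z)$ is a linear function $w^*\cdot\phi$, this proves (i).

**Property (ii).** Let $z\notin J$ lie in the support of B, so that $z\in I$. The half-integers $h$ with $z\in I_h$ are those in an interval of length at least $2|z|/N$, and there is at least one. Their number is thus at least $|z|/N$.

For each such $h$, consider the values of $\kappa$ with $|z-h\kappa|\le\eta/2$. They satisfy $|\kappa-1|\le1/N$, because $z$ is far from the endpoints of $I_h$. They lead to acceptance by A for every $|e|\le\eta$. They form an interval of length $\eta/|h|\ge\eta/(2|z|)$, and these intervals are disjoint for different $h$.

The conditional density of $\kappa$ is at least $N/4$, so $a(z)\ge\eta/8$. It follows that $f_A\ge1/33$ and $f_B\le100f_A$ at such points. Passing from $\xi$ to $\phi$ proves (ii).

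**Property (iii).** Under B, the event $\mathrm{dist}(\theta,\mathbb Z)\le1/4$ has probability $1/2-o(1)$. The event $|z|>N/8$ has probability at most $3\cdot64n/N^2\le0.12$. If the first occurs and the second does not, then $|z-h|\ge1/4-2\eta$ for every half-integer $h$. Hence
$$\mathrm{dist}(z,I_h)\ge|z-h|-\frac{|h|}N\ge\Big(\frac14-2\eta\Big)\Big(1-\frac1N\Big)-\frac18>10\eta.$$
Thus $z\in J$ with probability at least $0.38-o(1)\ge1/3$. □
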